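# A Sharp Trade-off Between Memory and Missing Information for Online EM in Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online EM algorithm stores a running average of $d$ complete data sufficient statistics. In regression models with $k$ covariates, the usual complete data make $d$ of order $k^2$. We ask how much can be saved by another choice of latent variables. We consider smooth regression models with a fixed number of linear predictors and nonsingular information, and all smoothly parameterised exponential family completions that do not depend on the covariate distribution. When $d\gg k\log^4k$, the largest ratio of missing to observed information is shown to be at least $\kappa\{(1-o(1))k^2/(2d)-1\}$, in the worst case over Gaussian covariates with condition number at most $\kappa$. For Gaussian linear regression with known variance, the bound is asymptotically attained by splitting the response among $m\ge2$ blocks of covariates, for all $m=o(k/\log^4k)$. In the same model, dropping one of the usual $k(k+3)/2$ statistics already slows the local rate of convergence by a factor $\kappa$ in the worst case. The results are applied to mixtures of linear regressions.

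## 1 Introduction

An EM algorithm (Dempster et al., 1977) is determined by a statistical model together with a choice of complete data. The same likelihood can be completed in many ways. The choice has no effect on the maximum likelihood estimator, but it governs the speed of the iterations through the fraction of missing information.

For data streams, the choice also determines the memory. The online EM algorithm of Cappé and Moulines (2009) keeps one running average for each complete data sufficient statistic. In their application to mixtures of regressions, these statistics include a weighted Gram matrix for each component. The algorithm thereby adapts to correlated regressors without any explicit weighting matrix, but its storage is quadratic in the number $k$ of covariates. One may hope that better latent variables would give the same behaviour with fewer statistics.

We show that they cannot, and we determine the price of saving memory. Let $\lambda\in(0,1]$ be the smallest fraction of observed information, which is the local rate of the algorithm. Let $\delta=2d/k^2$ be the number of stored statistics relative to the size of a Gram matrix. For a smooth regression model with a fixed number of linear predictors, and for $d\gg k\log^4k$, every exponential family completion satisfies

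$$
\frac{1-\lambda}{\lambda}\ \ge\ \kappa\,\Big(\frac{1-o(1)}{\delta}-1\Big) \tag{1}
$$

in the worst case over Gaussian covariates with condition number at most $\kappa$. The completion is fixed before the covariate distribution. Its latent variables are arbitrary, and its log-likelihood need not be quadratic.

For linear regression with known variance, the classical splitting of Feder and Weinstein (1988) into $m$ blocks gives asymptotic equality in (1), with $\delta\sim1/m$. It is therefore asymptotically optimal for its memory, including the constant. These statements concern local rates of EM algorithms. They are not memory bounds for arbitrary streaming estimators.

Section 2 describes the setting, earlier work and the block splitting. The lower bounds and their consequences are stated in Section 3. Section 4 deals with mixtures of regressions. All proofs are in Appendix A.

## 2 Completions of Regression Models

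### 2.1 Online EM Basics

An observation $Y=(R,Z)$ consists of a response $R$ and covariates $Z\in\mathbb R^k$. We suppose that $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and that $R$ given $Z$ has density $g(\cdot|Z;\theta^\star)$. We call $\Sigma$ the *design* and write $\pi$ for the law of $Y$.

**Assumption 1.**

(a) The parameter $\theta=(\beta_1,\dots,\beta_q,\eta)$, with $\beta_j\in\mathbb R^k$, ranges over an open set, and
$$g(r|z;\theta)=g_0(r;z^T\beta_1,\dots,z^T\beta_q,\eta)>0.$$
The function $g_0$ is twice continuously differentiable in its arguments other than $r$.

(b) For each design, $I_{\rm obs}=-\mathbb E_\pi[\nabla^2_\theta\log g(R|Z;\theta^\star)]$ exists and is positive definite.

Linear, logistic and probit regressions have this form, as do their finite mixtures at regular parameter values.

**Assumption 2.**

(a) Given $Z=z$, the response is a function of complete data $X$ with density
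$$f(x|z;\theta)=h(x,z)\exp\{\ell(S(x,z);\theta)\},\qquad \ell(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle .$$
Here $S$ takes values in $\mathbb R^d$, and $\psi,\phi$ are twice continuously differentiable. This model induces $g$ and does not depend on $\Sigma$.

(b) The function $\bar s(y;\theta)=\mathbb E_\theta[S(X,Z)|Y=y]$ is well defined at $\theta^\star$, and $\bar s(Y;\theta^\star)$ is integrable under each design.

We call such a model a *completion with $d$ statistics*. These conditions are a subset of those of Cappé and Moulines (2009), whose algorithm is

$$
\hat s_{n+1}=\hat s_n+\gamma_{n+1}\{\bar s(Y_{n+1};\hat\theta_n)-\hat s_n\},\qquad
\hat\theta_{n+1}=\arg\max_\theta\ell(\hat s_{n+1};\theta),
$$

with step sizes $\gamma_n\in(0,1]$. Define

$$
J(y)=-\nabla^2_\theta\ell(s;\theta^\star)\big|_{s=\bar s(y;\theta^\star)},\qquad I_\pi=\mathbb E_\pi[J(Y)],\qquad I_{\rm mis}=I_\pi-I_{\rm obs}.
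$$

The missing information $I_{\rm mis}$ is positive semidefinite (Lemma 8). Let $\lambda(\Sigma)$ be the smallest eigenvalue of $I_\pi^{-1}I_{\rm obs}$, and put

$$
\mu(\Sigma)=\frac1{\lambda(\Sigma)}-1=\max_{u\neq0}\frac{u^TI_{\rm mis}u}{u^TI_{\rm obs}u}.
$$

In Section 3.2 of Cappé and Moulines (2009), the mean field of the parameter recursion has Jacobian $-I_\pi^{-1}I_{\rm obs}$ at $\theta^\star$. Thus $\lambda$ is the rate that appears in their analysis. In large samples, $1-\lambda$ is also the local contraction factor of batch EM.

### 2.2 The Choice of the Complete Data

The closest earlier work compares completions within a prescribed family. Feder and Weinstein (1988) distribute Gaussian noise among superimposed signals. Fessler and Hero (1993) compare complete data spaces through a data processing inequality for Fisher information. Meng and van Dyk (1997) minimise the missing information over a working parameter. In the related setting of majorisation, McGaffin and Fessler (2015) compute a good majoriser of a given matrix within a given linear structure. Here the structure itself is free, and only its dimension is constrained.

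Non-asymptotic analyses of EM and online EM, such as those of Karimi et al. (2019) and Kunstner et al. (2021), give upper bounds for a given completion. Sharan et al. (2019) prove a lower bound for general streaming regression algorithms with subquadratic memory, measured in bits. Their bound concerns the dependence of the sample size on the accuracy and does not determine $\lambda$. We know of no earlier result that identifies the best rate over all completions with $d$ statistics.

### 2.3 An Example: Block Splitting

Consider the *linear model* $R|Z\sim\mathcal N(Z^T\beta,1)$, with $\theta=\beta$. Partition the coordinates into $m\le k$ blocks whose sizes $k_1,\dots,k_m$ differ by at most one. Let $P_1,\dots,P_m$ be the corresponding projections. Following Feder and Weinstein (1988), write $R=R_1+\dots+R_m$, where, given $Z$, the $R_l$ are independent with laws $\mathcal N(Z^TP_l\beta,1/m)$.

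The sufficient statistics are $R_lP_lZ$ and $P_lZZ^TP_l$, for $l=1,\dots,m$. Their number is

$$
d_m=k+\sum_l\frac{k_l(k_l+1)}2,\qquad\text{so that}\qquad \frac{k^2}{2m}\le d_m\le\frac{k^2}{2m}+2k .
$$

Started from a positive definite block diagonal matrix $\hat G_0$, the online EM algorithm reads

$$
\begin{aligned}
\hat G_{n+1}&=(1-\gamma_{n+1})\hat G_n+\gamma_{n+1}\sum_lP_lZ_{n+1}Z_{n+1}^TP_l,\\
\hat\beta_{n+1}&=\hat\beta_n+\frac{\gamma_{n+1}}m\,\hat G_{n+1}^{-1}Z_{n+1}(R_{n+1}-Z_{n+1}^T\hat\beta_n).
\end{aligned}
$$

**Proposition 3.** *For this completion, $\mu(\Sigma)\le\kappa(m-1)$ whenever $\Sigma$ has condition number at most $\kappa$.*

For $m=1$ nothing is missing, so that $\lambda=1$ with $d_1=k(k+3)/2$ statistics.

## 3 Limits on the Rate of Convergence

### 3.1 Lower Bounds

For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of designs $(\mathrm{Id}+\zeta\zeta^T)^{-1}$ such that $|\zeta|^2\le\kappa-1$ and $\zeta$ is orthogonal to $\beta_1^\star,\dots,\beta_q^\star$. These designs have condition number at most $\kappa$ and differ from the identity in at most one direction.

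**Theorem 4.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1–2 hold and that $k'=k-q\ge3$. For all $\kappa\ge1$, all $\epsilon\in(0,1)$ and all real $D\ge\max(d+1,\ \epsilon^{-12}k'\log^4k')$,*

$$
\sup_{\Sigma\in\mathcal D_\kappa}\mu(\Sigma)\ \ge\ \kappa\Big\{(1-C\epsilon)\frac{k'^2}{2D}-1\Big\}. \tag{2}
$$

This gives (1) when $q$ is fixed and $d\gg k\log^4k$. For smaller $d$, fixing $\epsilon$ shows that the worst-case rate is $O\{(d+k\log^4k)/(\kappa k^2)\}$, provided that $d=o(k^2)$. The case $\kappa=1$ involves only the identity design. By a linear change of variables, that case also applies to a completion tailored to a known $\Sigma$.

The proof has three steps. First, the Hessians $J(y)$ lie in a space of dimension at most $d+1$, and each dominates the Hessian of the negative log-likelihood. Second, in a suitable metric, a positive semidefinite matrix from such a space can place only about a fraction $\delta$ of its trace in a random direction. To dominate $zz^T$, it must therefore put most of its trace in directions orthogonal to $z$, where all information is missing. Third, a random choice of $\zeta$ exposes this missing information in a direction where the observed information is smaller by a factor $\kappa$.

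The bound (2) is empty when $d$ is close to $k^2/2$. In the linear model, a separate argument covers that range.

**Theorem 5.** *In the linear model, consider a completion that satisfies Assumption 2 with $d<k(k+3)/2$. For every $\kappa\ge1$, the infimum of $\lambda(\Sigma)$ over designs with condition number at most $\kappa$ is at most $1/\kappa$.*

### 3.2 Optimality

In the linear model, with $\beta^\star$ arbitrary, define the best guaranteed rate

$$
\Lambda(k,d,\kappa)=\sup_{\text{completions}}\ \inf_{\Sigma}\ \lambda(\Sigma).
$$

The supremum is over completions with at most $d$ statistics, and the infimum is over designs with condition number at most $\kappa$.

**Corollary 6.** *The following statements hold. In (a) and (b), $k\to\infty$ and the error terms are uniform in $\kappa\ge1$.*

*(a) If $m\ge2$ is an integer, $m=o(k/\log^4k)$ and $d_m\le d\le(1+o(1))d_m$, then*
$$\Lambda(k,d,\kappa)=\frac{1+o(1)}{1+\kappa(m-1)}.$$

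*(b) If $k\log^4k\ll d\ll k^2$, then*
$$\Lambda(k,d,\kappa)=(1+o(1))\,\frac{2d}{\kappa k^2}.$$

*(c) If $d_2\le d<k(k+3)/2$, then $1/(1+\kappa)\le\Lambda(k,d,\kappa)\le1/\kappa$. If $d\ge k(k+3)/2$, then $\Lambda(k,d,\kappa)=1$.*

By (c), when $\kappa$ is large, storing all but one of the usual statistics guarantees essentially no more than storing half of them.

### 3.3 Consequences for the Step Sizes

After linearisation at $\theta^\star$ and removal of the noise, $n$ steps of online EM multiply the error in the slowest direction by

$$\prod_{i\le n}(1-\gamma_i\lambda)\ge1-\lambda\sum_{i\le n}\gamma_i.$$

Halving this error requires $\sum_{i\le n}\gamma_i\ge1/(2\lambda)$. In the range $k\log^4k\ll d\ll k^2$, the worst case therefore requires $n\ge(1-o(1))\kappa k^2/(4d)$, whatever the step sizes in $(0,1]$. With the steps $\gamma_i\le i^{-\alpha}$, $\alpha\in(1/2,1)$, that are recommended for averaging, it requires

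$$n\ge\{(1-\alpha)/(2\lambda)\}^{1/(1-\alpha)}.$$

These bounds concern the transient of the linearised recursion. They do not contradict the asymptotic efficiency of the averaged estimator for fixed $k$.

For $\gamma_n=\gamma_0/n$, the hypothesis of the central limit theorem at rate $\sqrt n$ is $2\gamma_0\lambda>1$ (Pelletier, 1998). For the choice $\gamma_n=1/n$ of Neal and Hinton (1999), it reads $\mu<1$. By Theorem 4, it fails at the identity design when $d\le ck^2$, for fixed $c<1/4$, fixed $q$ and large $k$. By Theorem 5, in the linear model it fails at some design with condition number at most $3$ as soon as $d<k(k+3)/2$.

## 4 Application to Mixtures of Gaussian Regressions

Let $W$ be a latent label, independent of $Z$, with $\mathbb P(W=j)=\omega_j$ for $j=1,\dots,q$. Given $W=j$ and $Z$, let $R\sim\mathcal N(Z^T\beta_j,\sigma_j^2)$. The vector $\eta$ contains $q-1$ free weights and the $q$ variances. We assume that $I_{\rm obs}$ is nonsingular, so that Assumption 1 holds.

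For block splitting, take $X=(W,R_1,\dots,R_m)$, where, given $W=j$ and $Z$, the $R_l$ are independent with laws $\mathcal N(Z^TP_l\beta_j,\sigma_j^2/m)$. Each component contributes the statistics of Section 2.3, together with $1$ and $\sum_lR_l^2$, all multiplied by $\mathbb 1\{W=j\}$. This makes $q(d_m+2)$ statistics. Write $\lambda_m(\Sigma)$ for the resulting rate. The case $m=1$ is the completion used by Cappé and Moulines (2009, Section 4).

**Proposition 7.** *For every design with condition number at most $\kappa$,*
$$\lambda_m(\Sigma)\ge\frac{\lambda_1(\Sigma)}{1+\kappa(m-1)}.$$

*Now fix $q$, the weights, the variances and the inner products $\beta_i^{\star T}\beta_j^\star$. Then $\lambda_1(\Sigma)$ takes the same value $\lambda_1>0$ for all $k>q$, all $\kappa$ and all $\Sigma\in\mathcal D_\kappa$. If $k\log^4k\ll d\ll k^2$, then, over completions with at most $d$ statistics,*

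$$
(1-o(1))\frac{\lambda_1}{q}\,\frac{2d}{\kappa k^2}\ \le\ \sup_{\text{completions}}\ \inf_{\Sigma\in\mathcal D_\kappa}\lambda(\Sigma)\ \le\ (1+o(1))\frac{2d}{\kappa k^2}.
$$

Thus the usual completion has a rate that does not deteriorate with $k$ or $\kappa$. Every completion with $o(k^2)$ statistics has a rate that tends to zero, even for isotropic covariates.

## 5 Conclusion

For regression models, the quadratic storage of the online EM algorithm cannot be reduced by a change of latent variables without a proportional loss in the local rate. A further factor of the condition number is lost in the worst case. In the linear model, block splitting achieves this trade-off with the optimal constant in the ranges of Corollary 6.

Three gaps remain. For $d$ below $k\log^4k$, the bounds are not tight by up to a polylogarithmic factor. When $k^2/(2d)$ tends to a finite non-integer limit, the exact constant is not determined. For mixtures, the bounds differ by the factor $q/\lambda_1$. Methods that alternate between several completions, or that accelerate the EM recursion, lie outside our framework.

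## References

Bandeira, A. S., Lucca, K., Nizić-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

Cappé, O. and Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *J. R. Statist. Soc. B* 71, 593–613. arXiv:0712.4273.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39, 1–38.

Feder, M. and Weinstein, E. (1988). Parameter estimation of superimposed signals using the EM algorithm. *IEEE Trans. Acoust. Speech Signal Process.* 36, 477–489.

Fessler, J. A. and Hero, A. O. (1993). Complete-data spaces and generalized EM algorithms. *Proc. ICASSP*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 889–925.

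Karimi, B., Miasojedow, B., Moulines, E. and Wai, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *Proc. COLT*.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 207–212.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B* 44, 226–233.

McGaffin, M. G. and Fessler, J. A. (2015). Algorithmic design of majorizers for large-scale inverse problems. arXiv:1508.02958.

Meng, X.-L. and van Dyk, D. (1997). The EM algorithm: an old folk-song sung to a fast new tune. *J. R. Statist. Soc. B* 59, 511–567.

Neal, R. M. and Hinton, G. E. (1999). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, MIT Press.

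Pelletier, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* 8, 10–44.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *Proc. STOC*.

## A Proofs

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or array. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$. All designs give equivalent laws $\pi$, so null sets do not depend on the design.

The first lemma is the classical missing information principle (Dempster et al., 1977; Louis, 1982).

**Lemma 8.** *For almost every $y=(r,z)$, with $s=\bar s(y;\theta^\star)$,*

$$
\nabla_\theta\ell(s;\theta^\star)=\nabla_\theta\log g(r|z;\theta^\star),\qquad N(y):=J(y)+\nabla_\theta^2\log g(r|z;\theta^\star)\succeq0 .
$$

*Proof.* The ratio $g(r|z;\theta)/g(r|z;\theta^\star)$ is the conditional expectation, given $Y=y$, of $f(X|z;\theta)/f(X|z;\theta^\star)$. By Jensen's inequality,

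$$\log g(r|z;\theta)-\ell(s;\theta)\ge\log g(r|z;\theta^\star)-\ell(s;\theta^\star).$$

Outside one null set, this holds for a countable dense set of $\theta$, and hence for all $\theta$ by continuity. The claims are the first and second order conditions for a minimum at $\theta^\star$. ∎

*Proof of Proposition 3.* Here $I_{\rm obs}=\Sigma$ and $I_\pi=m\sum_lP_l\Sigma P_l$. Therefore

$$
I_{\rm mis}=\sum_{l<l'}(P_l-P_{l'})\Sigma(P_l-P_{l'})\preceq\|\Sigma\|\sum_{l<l'}(P_l+P_{l'})=(m-1)\|\Sigma\|\,\mathrm{Id}\preceq\kappa(m-1)\Sigma .\qquad∎
$$

Theorem 4 needs a bound on a matrix Gaussian chaos. Control of such matrices by the flattenings of their coefficient array goes back to Haagerup and Pisier (1993). Bandeira et al. (2025) remove logarithmic factors under a condition of the type used below, but with an unspecified constant. We need the leading constant, so we compute moments directly.

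**Lemma 9.** *Let $F_i$ be finitely many symmetric $k\times k$ matrices. Suppose that, for some $b>0$ and $\rho\in(0,1]$,*

$$
\Big\|\sum_iF_i\otimes F_i\Big\|\le b,\qquad \Big|\sum_i(F_iv)\otimes F_i\Big|\le b\rho\,|v|\quad\text{for all }v\in\mathbb R^k. \tag{3}
$$

*Let $z\sim\mathcal N(0,\mathrm{Id})$ and $B=\sum_i(z^TF_iz-\operatorname{tr}F_i)F_i$. For every even $p\ge2$,*

$$
\mathbb E\operatorname{tr}B^p\le k\,\{2b(1+2p\sqrt\rho)\}^p .
$$

*Proof.* Put $T_{uvjl}=\sum_i(F_i)_{uv}(F_i)_{jl}$, so that $B_{uv}=\sum_{j,l}T_{uvjl}(z_jz_l-\delta_{jl})$. Call $u,v$ the *chain legs* and $j,l$ the *Gaussian legs* of $T$. The array is invariant under exchanging $u$ with $v$, $j$ with $l$, or $(u,v)$ with $(j,l)$. By (3), viewed as a linear map from some of its legs to the others, it has the following norms:

- at most $b\rho$, if one or three legs are inputs;
- at most $b$, if the inputs are one chain leg and one Gaussian leg.

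Place copies of $T$ at vertices $1,\dots,p$ and join consecutive vertices by chain legs. One chain leg remains free at vertex $1$, and one at vertex $p$. By Wick's formula,

$$\mathbb E B^p=\sum_\Gamma M_\Gamma.$$

The sum is over perfect matchings $\Gamma$ of the $2p$ Gaussian legs that never join the two legs of one vertex. The $k\times k$ matrix $M_\Gamma$ is obtained by summing over the indices of all joined legs. Call $t\in\{1,\dots,p-1\}$ a *break* if no edge of $\Gamma$ joins $t$ to $t+1$.

*Step 1: if $\Gamma$ has $\nu$ breaks, then $\|M_\Gamma\|\le b^p\rho^{\nu/2}$.* Choose any ordering of the vertices, and orient each edge from its earlier to its later endpoint. Regard the free leg at $1$ as an input and the free leg at $p$ as an output. Then $M_\Gamma$, or its transpose, is a composition of $p$ maps. Each is a copy of $T$ acting from its incoming to its outgoing legs, tensored with an identity. So $\|M_\Gamma\|$ is at most the product of the norms of these copies.

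In the natural ordering, each vertex has one incoming chain leg. Call a vertex *balanced* if it also has exactly one incoming Gaussian leg. A balanced vertex contributes at most $b$. Any other vertex has one or three incoming legs and contributes at most $b\rho$.

Select at least $\nu/2$ breaks of the same parity, so that the pairs $\{t,t+1\}$ are disjoint. Whenever both vertices of a selected pair are balanced, exchange them in the ordering. Since $t$ is a break, this reverses the chain edge between them and no other edge. Vertex $t$ now has three incoming legs, and vertex $t+1$ has one. After these exchanges, each selected pair contains a vertex that contributes at most $b\rho$, and every vertex contributes at most $b$. This proves Step 1.

*Step 2: counting.* Fix a set of $\nu$ breaks. For each non-break $t$, choose one edge of $\Gamma$ joining $t$ to $t+1$. At each vertex, we can name one Gaussian leg "left" and the other "right" so that each chosen edge joins the right leg of $t$ to the left leg of $t+1$. There are $2^p$ possible namings. The remaining $2(\nu+1)$ legs can be matched in at most $(2\nu+1)!!\le(2p)^\nu$ ways. Hence

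$$
\mathbb E\operatorname{tr}B^p\le k\sum_{\nu=0}^{p-1}\binom{p-1}{\nu}2^p(2p)^\nu b^p\rho^{\nu/2}=k(2b)^p(1+2p\sqrt\rho)^{p-1}.\qquad∎
$$

An arbitrary space of matrices need not have a basis that satisfies (3). The next lemma obtains (3) after a change of metric, in the spirit of Lewis (1978) and Forster (2002). The exponents are chosen so that the same matrix $H$ appears on both sides of (4).

**Lemma 10.** *Let $k\ge3$, $\epsilon\in(0,1/2]$ and $b\ge\epsilon^{-12}\log^4k$. Let $\mathcal V$ be a linear space of symmetric $k\times k$ matrices, of dimension at most $bk$. Put $K=2b(1+4\epsilon)e^{2\epsilon}+\epsilon^{-2}$. There is $H\succ0$, with $\|H\|\le\epsilon^{-2}$ and $\operatorname{tr}H\ge k(1+2\epsilon)^{-2}$, such that $z\sim\mathcal N(0,\mathrm{Id})$ satisfies, with probability at least $1-1/k$,*

$$
z^THJHz\le K\operatorname{tr}(HJ)\qquad\text{for all }J\in\mathcal V\text{ with }J\succeq0. \tag{4}
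$$

*Proof.* Consider the compact convex set $\mathcal Q=\{Q\succeq\epsilon\,\mathrm{Id}:\operatorname{tr}Q\le(1+2\epsilon)k\}$. For $Q\in\mathcal Q$, let $(A_i)$ be an orthonormal basis of $Q^{-3/2}\mathcal VQ^{-3/2}$, and put $\tau=b^{-1}\sum_iA_i^2$. This matrix does not depend on the choice of basis. By Gram–Schmidt orthonormalisation, it depends continuously on $Q$.

Moreover $\operatorname{tr}\tau\le k$, and so $\operatorname{tr}\tau^{1/2}\le k$. Thus $Q\mapsto\tau^{1/2}+\epsilon(\mathrm{Id}+\tau)$ is a continuous map of $\mathcal Q$ into itself. By Brouwer's theorem, we may fix $Q$ with

$$
Q=\tau^{1/2}+\epsilon(\mathrm{Id}+\tau).
$$

Set $H=Q^{-2}$. Then $\|H\|\le\epsilon^{-2}$, and the bound on $\operatorname{tr}H$ follows from Jensen's inequality.

We check (3) for $F_i=Q^{-1/2}A_iQ^{-1/2}$. The symmetric matrix $\sum_iF_i\otimes F_i$ is similar to $\sum_iG_i\otimes G_i$, where $G_i=Q^{-1}A_i$. The latter represents the map $M\mapsto\sum_iG_iMG_i^T$. Since $Q$ commutes with $\tau$ and $Q\succeq\tau^{1/2}$,

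$$\sum_iG_iG_i^T=bQ^{-1}\tau Q^{-1}\preceq b\,\mathrm{Id}.$$

By the Cauchy–Schwarz inequality, $\|\sum_iG_iMG_i^T\|\le b\|M\|$ for every matrix $M$. All eigenvalues of the map therefore have modulus at most $b$, which is the first part of (3).

Next, $Q\succeq\epsilon\,\mathrm{Id}$ and $Q\succeq\epsilon\tau$ give, for all real coefficients $c_i$,

$$
\Big|\sum_ic_iF_i\Big|^2\le\epsilon^{-2}\sum_ic_i^2,\qquad \sum_iF_i^2\preceq\epsilon^{-1}b\,Q^{-1/2}\tau Q^{-1/2}\preceq\epsilon^{-2}b\,\mathrm{Id}.
$$

Hence $|\sum_i(F_iv)\otimes F_i|^2\le\epsilon^{-2}\sum_i|F_iv|^2\le\epsilon^{-4}b|v|^2$. The second part of (3) holds with $\rho=\epsilon^{-2}b^{-1/2}\le1$.

Let $p$ be the smallest even integer with $p\ge\epsilon^{-1}\log k$. Then $p\le2\epsilon^{-1}\log k$, so $2p\sqrt\rho\le4\epsilon$. Lemma 9 and Markov's inequality give

$$
\mathbb P\{\|B\|>2b(1+4\epsilon)e^{2\epsilon}\}\le ke^{-2\epsilon p}\le1/k .
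$$

Finally, take $J\in\mathcal V$ and expand $Q^{-3/2}JQ^{-3/2}$ in the basis $(A_i)$. Its coefficients are $\langle H^{1/2}JH^{1/2},F_i\rangle$. Multiplying on both sides by $Q^{-1/2}$ yields

$$HJH=\sum_i\langle H^{1/2}JH^{1/2},F_i\rangle F_i.$$

Consequently, if $J\succeq0$,

$$
z^THJHz=\langle H^{1/2}JH^{1/2},B\rangle+\operatorname{tr}(HJH)\le(\|B\|+\epsilon^{-2})\operatorname{tr}(HJ).\qquad∎
$$

*Proof of Theorem 4.* Below, the constants in $O(\cdot)$ are universal. Since $\mu\ge0$, by enlarging $C$ we may assume that $\epsilon$ is smaller than a universal constant. We may also assume that $D\le k'^2$. With $b=D/k'$, we then have $k'\ge b\ge\epsilon^{-12}\log^4k'\ge\epsilon^{-12}$. Let $\bar\mu$ denote the supremum in (2), which we may suppose finite.

*Step 1: reduction to one block of the Hessian.* Choose a subspace $V$ of dimension $k'$ that is orthogonal to all the $\beta_j^\star$, and identify it with $\mathbb R^{k'}$. Write $Z=(Z_0,Z')$, where $Z'$ is the component in $V$. Consider designs $(\mathrm{Id}+\zeta\zeta^T)^{-1}$ with $\zeta\in V$. Under each of them, $Y_0=(R,Z_0)$ has the same law and is independent of $Z'$. From now on, $z$ denotes a value of $Z'$.

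Use a prime for the restriction of a Hessian to the directions in which only $\beta_1$ varies, and varies within $V$. By Assumption 1,

$$-(\nabla^2_\theta\log g)'=c(y_0)zz^T$$

for a scalar function $c$. By independence and Assumption 1(b), $c(Y_0)$ is integrable and $\iota=\mathbb E\,c(Y_0)>0$. Moreover $I_{\rm obs}'=\iota\operatorname{Cov}(Z')$.

Let $\mathcal V$ be the span of $(\nabla^2\psi)'$ and of the $(\nabla^2\phi_i)'$, evaluated at $\theta^\star$. It has dimension at most $d+1\le bk'$. By Lemma 8, almost everywhere,

$$
J'(y_0,z)\in\mathcal V,\qquad N'(y_0,z)=J'(y_0,z)-c(y_0)zz^T\succeq0 .
$$

Put $\bar N(z)=\mathbb E\,N'(Y_0,z)$, which is finite for almost every $z$. Then $I'_{\rm mis}=\mathbb E\,\bar N(Z')$.

*Step 2: missing information orthogonal to $z$.* Take $H$ and $K$ from Lemma 10, applied in dimension $k'$. Write $t=\operatorname{tr}H$ and $t_\pm=(1\pm\epsilon)t$. Then

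$$
t_-/K\ge(1-O(\epsilon))\,k'^2/(2D). \tag{5}
$$

If $t_-\le K$, then (5) shows that (2) is trivial for large enough $C$. So assume $t_->K$.

We record a concentration bound. Let $\xi$ be a centred Gaussian vector whose covariance is $\preceq H$ and has trace at least $t-\epsilon^{-2}$. Since $t\ge k'/4\ge\epsilon^{-12}/4$, the mean of $|\xi|^2$ is within $\epsilon t/2$ of $t$. Its variance is at most $2\epsilon^{-2}t$. By Chebyshev's inequality,

$$
\mathbb P(|\xi|^2\notin[t_-,t_+])\le8\epsilon^{-4}/t\le32\epsilon^8. \tag{6}
$$

Let $\mathcal A$ be the set of $z$ that satisfy (4) and for which $w=z^THz$ lies in $[t_-,t_+]$. By Lemma 10 and (6), its standard Gaussian measure is $1-O(\epsilon)$. For $z\in\mathcal A$, put

$$H_z^\perp=H-Hzz^TH/w.$$

This matrix is positive semidefinite and satisfies $H_z^\perp z=0$.

If $c=c(y_0)>0$, then $J'\succeq czz^T\succeq0$. By (4), and since $w>K$,

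$$
\operatorname{tr}(H_z^\perp N')=\operatorname{tr}(HJ')-\frac{z^THJ'Hz}{w}\ge\Big(\frac1K-\frac1w\Big)z^THJ'Hz\ge c\,w\Big(\frac wK-1\Big).
$$

If $c\le0$, the first term still dominates the last, because $\operatorname{tr}(H_z^\perp N')\ge0$. Averaging over $y_0$ gives, for almost every $z\in\mathcal A$,

$$
\operatorname{tr}(H_z^\perp\bar N(z))\ge\iota\,t_-\,(t_-/K-1). \tag{7}
$$

*Step 3: a random weak direction.* Let $\varphi_M$ be the centred Gaussian density with covariance $M$. Put $a=(\kappa-1)/t_+$ and

$$
\Sigma_\xi=(\mathrm{Id}+a\xi\xi^T)^{-1},\qquad H_z=(H^{-1}+azz^T)^{-1}=H-\frac{aHzz^TH}{1+az^THz}.
$$

The same function of $(z,\xi)$ has two Gaussian factorisations:

$$
\varphi_{\rm Id}(z)\varphi_H(\xi)e^{-a(\xi^Tz)^2/2}
=\frac{\varphi_H(\xi)\,\varphi_{\Sigma_\xi}(z)}{(1+a|\xi|^2)^{1/2}}
=\frac{\varphi_{\rm Id}(z)\,\varphi_{H_z}(\xi)}{(1+az^THz)^{1/2}} . \tag{8}
$$

Let $\mathcal I$ be the integral of $\xi^T\bar N(z)\xi$ against (8), over all $z$ and over $\xi\in\mathcal G=\{t_-\le|\xi|^2\le t_+\}$. The integrand is nonnegative, so we may integrate in either order.

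First integrate in $z$. For $\xi\in\mathcal G$, we have $\kappa t_-/t_+\le1+a|\xi|^2\le\kappa$. In particular, the design with $\zeta=\sqrt a\,\xi$ belongs to $\mathcal D_\kappa$. By the definition of $\bar\mu$,

$$
\int\xi^T\bar N(z)\xi\,\varphi_{\Sigma_\xi}(z)\,dz\le\bar\mu\,\iota\,\xi^T\Sigma_\xi\xi=\frac{\bar\mu\,\iota\,|\xi|^2}{1+a|\xi|^2}.
$$

The first factorisation in (8) now yields

$$
\mathcal I\le\bar\mu\,\iota\,t_+(\kappa t_-/t_+)^{-3/2}. \tag{9}
$$

Next integrate in $\xi$, for fixed $z\in\mathcal A$. We have $H_z^\perp\preceq H_z\preceq H$. The difference $H-H_z$ has rank at most one and norm at most $\epsilon^{-2}$, so (6) applies to $\xi\sim\mathcal N(0,H_z)$. For any $M\succeq0$, Gaussian moments give $\mathbb E(\xi^TM\xi)^2\le3\{\operatorname{tr}(H_zM)\}^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[\xi^TM\xi\;\mathbb 1_{\mathcal G}(\xi)]\ge(1-10\epsilon^4)\operatorname{tr}(H_zM)\ge(1-10\epsilon^4)\operatorname{tr}(H_z^\perp M).
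$$

Apply this with $M=\bar N(z)$. On $\mathcal A$ we also have $1+az^THz\le\kappa$. The second factorisation in (8), together with (7), gives

$$
\mathcal I\ge(1-O(\epsilon))\,\kappa^{-1/2}\,\iota\,t_-\,(t_-/K-1). \tag{10}
$$

Comparing (9) with (10), we obtain $\bar\mu\ge\kappa(1-O(\epsilon))(t_-/K-1)$. With (5), this proves (2). ∎

*Proof of Theorem 5.* By Lemma 8, the affine map $s\mapsto\nabla_\beta\ell(s;\beta^\star)$ sends $\bar s(Y;\beta^\star)$ to $(R-Z^T\beta^\star)Z$. The law of this vector is not carried by a proper affine subspace of $\mathbb R^k$. So the map is onto, and its zero set has dimension $d-k$.

Taking expectations shows that $\mathbb E_\pi[\bar s(Y;\beta^\star)]$ lies in this zero set for every design. The matrix $I_\pi$ is a fixed affine function of this expectation. As the design varies, it therefore stays in an affine space of dimension at most $d-k<k(k+1)/2$. Hence there are a symmetric matrix $M\neq0$ and a real number $a_0$ such that

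$$\operatorname{tr}(MI_\pi)=a_0\qquad\text{for every design}.$$

Write $M=M_+-M_-$ in positive and negative parts. After a change of sign, we may suppose that $\operatorname{tr}M_+\ge\operatorname{tr}M_-$, and then $\operatorname{tr}M_+>0$. Let $\Pi$ be the projection onto the range of $M_+$. For $t>0$, take

$$\Sigma=t\{\Pi+\kappa^{-1}(\mathrm{Id}-\Pi)\}.$$

Since $\lambda I_\pi\preceq\Sigma\preceq I_\pi$,

$$
\lambda\,(t\operatorname{tr}M_+-a_0)\le\lambda\{\operatorname{tr}(M_+I_\pi)-a_0\}=\lambda\operatorname{tr}(M_-I_\pi)\le\operatorname{tr}(M_-\Sigma)\le\frac{t\operatorname{tr}M_+}\kappa .
$$

Letting $t\to\infty$ proves the claim. ∎

*Proof of Corollary 6.* In (a) and (b), apply Theorem 4 with $q=1$, $D=d+1$ and $\epsilon=(k'\log^4k'/D)^{1/12}$, which tends to zero. Every completion with at most $d$ statistics then satisfies

$$\sup_\Sigma\mu(\Sigma)\ge\kappa\{(1-o(1))k^2/(2d)-1\}.$$

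In (a), the right-hand side is $(1-o(1))\kappa(m-1)$, because $d\sim k^2/(2m)$ and $m\ge2$. Proposition 3 gives the matching bound.

In (b), the right-hand side is $(1-o(1))\kappa k^2/(2d)$. For the matching bound, use Proposition 3 with $m=\lceil k^2/\{2(d-2k)\}\rceil$.

Part (c) follows from Theorem 5 and from Proposition 3 with $m=2$ and $m=1$. ∎

*Proof of Proposition 7.* The conditional model is well specified, so $I_\pi$ is the expected complete data information. For the split completion, it is block diagonal. The block of the weights does not depend on $m$. The blocks of $\beta_j$ and $\sigma_j^2$ are, respectively,

$$\frac{m\,\omega_j}{\sigma_j^2}\sum_lP_l\Sigma P_l\qquad\text{and}\qquad\frac{m\,\omega_j}{2\sigma_j^4}.$$

By the proof of Proposition 3, and since $m\le1+\kappa(m-1)$, this matrix is at most $1+\kappa(m-1)$ times its value for $m=1$. The matrix $I_{\rm obs}$ does not depend on the completion, and the first claim follows.

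For $m=1$, the rate is invariant under $Z\mapsto\Sigma^{-1/2}Z$ and $\beta_j\mapsto\Sigma^{1/2}\beta_j$. If $\Sigma\in\mathcal D_\kappa$, this transformation fixes the $\beta_j^\star$, so we may take $\Sigma=\mathrm{Id}$.

Decompose $\mathbb R^k=V^\perp\oplus V$ as in the proof of Theorem 4. The vector $Z'$ is centred and independent of $(R,Z_0)$. Hence both information matrices split into two blocks. One involves $\eta$ and the components of the $\beta_j$ in $V^\perp$. The other is the tensor product of a $q\times q$ matrix with $\mathrm{Id}_{k'}$. Up to rotations, these ingredients depend only on the quantities that have been fixed. So $\lambda_1$ does not depend on $k$.

The upper bound in the last display of the proposition follows from Theorem 4. For the lower bound, take the least $m$ such that $q\{k^2/(2m)+2k+2\}\le d$. Then $m\sim qk^2/(2d)$, and the first claim gives $\lambda_m\ge\lambda_1/(m\kappa)$. ∎
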